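# Reinforcement Learning Without the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that optimizes an estimated model is drawn to the actions whose samples happened to look best. The usual protection is a union bound over all $N$ state-action pairs, which costs a factor $\log N$ in samples. In bandits, adaptive sampling has long been known to remove this factor. We show that it does so in Markov decision processes as well, while keeping the optimal dependence on the horizon. We introduce *metered sampling*, which plans greedily and resamples each pair according to how much the plans have used it. Given a generative model and a start distribution, it finds an $\varepsilon$-optimal policy with probability $1-\delta$ from $O(NH^3\varepsilon^{-2}\log(1/\delta))$ samples, where $H$ is the effective horizon. The bound holds for every $\varepsilon\le H$ and hides only an absolute constant. We prove a matching lower bound for horizons at least logarithmic in the number of states, and show that nonadaptive sampling cannot attain it. The method also removes the superfluous logarithms from average-reward learning with bounded mixing time and from constrained reinforcement learning.

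## 1 Introduction

Reinforcement learning algorithms repeatedly maximize over noisy estimates. The maximum is biased upward, and the action that attains it may owe its rank to luck. This effect is known as maximization bias, or the optimizer's curse [17, 18, 19]. It compounds in sequential problems, since a policy can use many steps to reach the one state-action pair whose estimate is most inflated.

The basic setting for studying it is a tabular Markov decision process (MDP) with a generative model. There are $N$ state-action pairs, the effective horizon is $H$, and the learner may request a transition from any pair. About $NH^3/\varepsilon^2$ samples are needed to find an $\varepsilon$-optimal policy, and this many suffice up to logarithms [1, 3, 11, 16]. These upper bounds make all $N$ estimates accurate at once, so they contain a factor $\log(N/\delta)$.

For bandits this factor is avoidable. Median elimination finds an $\varepsilon$-optimal arm among $N$ with $O(N\varepsilon^{-2}\log(1/\delta))$ samples [6], which is optimal [12]. To our knowledge, it has remained open whether the optimal MDP rate can likewise be attained without $\log N$. Running median elimination within each state does not resolve the question, because the policy also selects which *states* to visit.

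We show that it can, using a method that we call *metered sampling*. For any given start distribution, the method uses

$$O\!\left(\frac{NH^3}{\varepsilon^2}\log\frac1\delta\right)$$

samples and returns an $\varepsilon$-optimal policy together with an $\varepsilon$-accurate estimate of the optimal value. There is no burn-in term, and no logarithm of $N$, $H$ or $\varepsilon$. The method uses no exploration bonuses, and its only parameter is the sample budget.

In outline, every pair carries a meter that records how much the greedy plans have relied on it. Whenever the reading roughly doubles, the pair's data are replaced by a fresh batch of twice the size. The analysis treats the two directions of error differently. Underestimation matters only along the true optimal policy, so we spend the error budget there, without needing to know that policy. Overestimation must be excluded for whichever policy is returned. Here the meters ensure that each pair has been sampled in proportion to its use.

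The same argument covers average-reward and constrained problems. In both, the standard objective is already a single number, so the guarantee is for the usual criterion.

### 1.1 Problem setup

An MDP has a set $\mathcal S$ of $S$ states and a set $\mathcal Z$ of $N\ge S$ state-action pairs. Pair $z=(s,a)$ has a known reward $r(z)\in[0,1]$ and an unknown next-state distribution $P_z$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A *sample* is an independent draw from $P_z$ for a pair $z$ of the learner's choice. An algorithm is *oblivious* if it fixes the number of draws from every pair in advance.

Policies are stationary and may be randomized. Let $V^\pi$ be the value function of $\pi$, and $V^*$ the optimal value function. For a known start distribution $\mu$, which may be a single state, put

$$J(\pi)=\mu V^\pi,\qquad J^*=\mu V^*.$$

A policy is *$\varepsilon$-optimal* if $J(\pi)\ge J^*-\varepsilon$.

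For $f\in\mathbb R^{\mathcal S}$, we write $P_zf$ and $\mathrm{Var}_z(f)$ for its mean and variance under $P_z$. We also write $P^\pi f(s)=\sum_a\pi(a|s)P_{s,a}f$ and $\mathrm{sp}(f)=\max f-\min f$. Our bounds adapt to $B=\mathrm{sp}(V^*)$, which is at most $H$.

### 1.2 Occupancy measures

The *occupancy measure* of a policy is the probability vector $d(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(z_t=z)$, where the trajectory starts from $\mu$. Write $d(s)=\sum_a d(s,a)$. We use the following standard fact [14, Section 6.9]. A vector $d\ge0$ is an occupancy measure under a kernel $P$ if and only if

$$d(s)=(1-\gamma)\mu(s)+\gamma\sum_z d(z)P_z(s)\quad\text{for all }s. \tag{1}$$

In that case it is the occupancy measure of $\pi(a|s)=d(s,a)/d(s)$, defined arbitrarily where $d(s)=0$, and the value of this policy is $H\sum_z d(z)r(z)$.

Equation (1) lets us average plans that were made in *different* models. The average is again an occupancy measure, under a weighted average of those models.

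### 1.3 Related work

**Oblivious sampling.** Azar, Munos and Kappen [3] identified the $H^3$ rate, using a total-variance argument that we also use. Later work obtained it for policy learning over increasing ranges of $\varepsilon$ [1, 11, 16]. Recently, Zurek and Chen [27] determined the oblivious sample complexity of discounted and average-reward problems up to absolute constants. Guarantees in this literature typically hold at all start states at once, which is more than we ask. However, we know of no better worst-case bounds for a single start distribution. Theorem 2 shows that no oblivious method can avoid $\log N$, even for one start state.

**Adaptive sampling.** Beyond bandits, adaptivity has been used to exploit large action gaps [2, 24]. These results do not give a worst-case bound free of logarithms. Primal-dual methods [7, 21] extract a policy from an averaged occupancy measure, as we do, and the method of [21] also samples from the current one. Their bounds contain logarithms and have a worse dependence on $H$.

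**Handling data-dependent value functions.** Holding one coordinate of a Bellman equation fixed to restore independence is the absorbing-MDP device of Agarwal, Kakade and Yang [1], who take a union bound over a grid of values for that coordinate. We replace the grid by a test inversion. Zrnic and Fithian [26] use two techniques for inference on the winner that also appear here: allocating error according to the unknown parameter, and reducing an inversion to one worst-case parameter value. Fresh doubling batches, with a union bound over the history of batch sizes, are used in online learning by Zhang, Chen, Lee and Du [25]. Our meters make that history irrelevant, so that only the final sizes need to be counted.

## 2 Metered sampling

Fix a positive integer $n$. For every pair $z$ and level $j=0,1,\dots$, let $\widehat P_{z,j}$ be the empirical distribution of a separate batch of $2^jn$ draws from $P_z$. The analysis regards all batches as drawn in advance. The algorithm draws only those it needs.

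Each pair has a meter $c(z)\ge0$, which determines its level $j(z)=\lfloor\log_2(1+c(z))\rfloor$. The *current model* is the MDP with transitions $\widehat P_{z,j(z)}$.

> **Algorithm 1: Metered sampling.** Set $c=0$. While $\sum_zc(z)<N$:
>
> 1. Compute an optimal policy of the current model, and its occupancy measure $d$ in that model.
> 2. Increase $c$ in the direction $d$ until some level changes or $\sum_zc(z)=N$.
>
> Set $\bar d=c/N$. Return the policy $\hat\pi(a|s)=\bar d(s,a)/\bar d(s)$ and the estimate $\widehat J=H\sum_z\bar d(z)r(z)$.

Thus $\widehat J$ is a weighted average of the optimal values of the models encountered. A lucky batch can attract the planner, but doing so runs up its meter and causes it to be replaced.

**Proposition 2.1 (Cost).** *Algorithm 1 solves at most $N+1$ planning problems and draws at most $3Nn$ samples.*

Define

$$w_j(c)=\min\{2^j,\ (c-2^j+1)_+\}.$$

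This is the part of a meter reading $c$ that was accumulated at level $j$, so $\sum_jw_j(c)=c$.

**Lemma 2.2 (Averaged model).** *Let $c$ be the final meter vector, and put*

$$\bar P_z=\frac1{c(z)}\sum_j w_j(c(z))\,\widehat P_{z,j},$$

*with $\bar P_z=P_z$ if $c(z)=0$. Then $\bar d$ is the occupancy measure of $\hat\pi$ under $\bar P$. This holds whichever policies are used in step 1.*

Given the batches, $\bar P$ depends on the run only through the final meters. A union bound over the order of the level changes would involve $e^{\Theta(N\log N)}$ possibilities. The final levels have only $e^{O(N)}$.

## 3 Guarantee for the returned policy

We first show that no model available to the algorithm is very pessimistic about the optimal policy. We then show that the averaged model is not very optimistic about $\hat\pi$.

### 3.1 Underestimation

Fix a policy $\pi$ that does not depend on the data. To cover all levels at once, let an adversary choose them:

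$$\underline P_zf=\min\Big\{P_zf,\ \inf_j\widehat P_{z,j}f\Big\}.$$

Let $Q$ and $W$ solve

$$Q(z)=r(z)+\gamma\underline P_zW,\qquad W(s)=\sum_a\pi(a|s)Q(s,a). \tag{2}$$

These equations define a monotone $\gamma$-contraction on $[0,H]^{\mathcal Z}$, so the solution exists and is unique. The operator lies below the Bellman operator of $\pi$ in the true model and in every model $(\widehat P_{z,j(z)})_z$. Hence $W$ lies below all the corresponding value functions.

The loss at $z$ is $Z(z)=\gamma(P_zW-\underline P_zW)\ge0$. Although $W$ depends on the batches of $z$, this loss obeys the same tail bound as it would for a fixed function.

**Lemma 3.1.** *For every pair $z$, every $\lambda\in(0,1/H]$ and every $u>0$,*

$$\Pr\Big(Z(z)\ge\lambda\gamma^2\mathrm{Var}_z(W)+\frac{u}{\lambda n}\Big)\le2e^{-u}.$$

The proof considers each hypothetical value $\theta$ of $Q(z)$. Together with the data of the other pairs, $\theta$ determines $W$, and therefore both the loss and the threshold. By monotonicity, all the values $\theta$ at which the loss exceeds the threshold can be ruled out by testing the largest one.

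We then combine the pairs by averaging their errors under the true occupancy measure of $\pi$. This step allows arbitrary dependence between pairs and costs nothing in $N$.

**Proposition 3.2.** *Fix $\pi$ and $x\ge1$. With probability at least $1-e^{-x}$, the value of $\pi$ from $\mu$ in every model $(\widehat P_{z,j(z)})_z$ is at least*

$$J(\pi)-18H\sqrt{\frac{\mathrm{sp}(V^\pi)\,x}{n}}-\frac{80H^2x}{n}.$$

### 3.2 Overestimation

For $c\in\mathbb R_+^{\mathcal Z}$ and $f\in\mathbb R^{\mathcal S}$, define

$$L_c(f)=\frac1N\sum_{z,j}w_j(c(z))\,(\widehat P_{z,j}-P_z)f,\qquad v_c(f)=\frac1N\sum_zc(z)\mathrm{Var}_z(f).$$

At the final meters, $L_c(f)=\sum_z\bar d(z)(\bar P_z-P_z)f$. No sample has weight more than $1/(Nn)$ in this sum. We can therefore afford $e^{O(N)}$ events, which is enough to cover all meters and all functions.

**Lemma 3.3.** *Let $x>0$ and $y=(4+x/N)/n$. With probability at least $1-e^{-x}$, every $c\ge0$ with $\sum_zc(z)=N$ and every $f\in\mathbb R^{\mathcal S}$ satisfy*

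$$|L_c(f)|\le3\sqrt{y\,v_c(f)}+y\,\mathrm{sp}(f).$$

Combining this with Lemma 2.2 transfers performance in the averaged model to the true MDP.

**Proposition 3.4.** *On the event of Lemma 3.3, the following hold whichever policies are used in step 1:*

1. $\widehat J-J^*\le5H\sqrt{By}+31H^2y$.
2. $J^*-J(\hat\pi)\le3(J^*-\widehat J)_++13H\sqrt{By}+124H^2y$.
3. *For every reward function $r'\in[0,1]^{\mathcal Z}$, the true value of $\hat\pi$ under $r'$ is within $5\sqrt{H^3y}+22H^2y$ of $H\sum_z\bar d(z)r'(z)$.*

Our main result follows from Propositions 3.2 and 3.4.

**Theorem 1 (Metered sampling).** *For every MDP, every $n\ge1$ and every $x\ge1$, with probability at least $1-2e^{-x}$,*

$$\max\big\{J^*-J(\hat\pi),\ |\widehat J-J^*|\big\}\le84H\sqrt{\frac{Bx}{n}}+\frac{860H^2x}{n}.$$

*In particular, let $0<\varepsilon\le H$ and $0<\delta\le1/2$, and take $n=\lceil10^4H^3\varepsilon^{-2}\log(2/\delta)\rceil$. Then both errors are at most $\varepsilon$ with probability at least $1-\delta$, and Algorithm 1 uses $O(NH^3\varepsilon^{-2}\log(1/\delta))$ samples.*

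The algorithm knows neither $B$ nor $x$, so for a fixed budget the bound holds at every confidence level. We have not optimized the constants.

## 4 Matching lower bounds

The rate in Theorem 1 cannot be improved, and adaptivity is necessary to attain it.

**Theorem 2 (Lower bounds).** *There is an absolute constant $c_0>0$ with the following property. Let $S\ge32$, $A\ge2$, $N=SA$, $H\ge2+\log_AS$, $\varepsilon\le H/192$ and $\delta\le1/16$. Consider an algorithm that draws at most $T$ samples and succeeds with probability at least $1-\delta$ on every MDP with $S$ states, $A$ actions per state and a given start state.*

1. *If success means returning an $\varepsilon$-optimal policy, or if it means estimating $J^*$ within $\varepsilon$, then $T\ge c_0NH^3\varepsilon^{-2}\log(1/\delta)$.*
2. *If the algorithm is oblivious and success means returning an $\varepsilon$-optimal policy, then $T\ge c_0NH^3\varepsilon^{-2}\log(N/\delta)$.*

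The construction is of a familiar type. It places the self-looping actions of [3] at the leaves of a decision tree, as in the episodic lower bounds of [5]. The condition on $H$ ensures that the leaves can be reached within the horizon.

## 5 Extensions

We now apply the method to average-reward and constrained problems.

### 5.1 Average reward

Let $\rho^\pi(s)$ be the long-run average reward of $\pi$ from $s$. Say that an MDP has *mixing time at most $\tau$* if, under every deterministic policy, the $\tau$-step distributions from any two states are within $1/2$ in total variation. The optimal gain $\rho^*$ then does not depend on the start state.

The sample complexity of this problem was known to be $N\tau/\varepsilon^2$ up to logarithms [8, 22]. Using the same reduction to discounting as those works, we determine it up to a constant.

**Theorem 3 (Bounded mixing time).** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and suppose the mixing time is at most a known integer $\tau$. Run Algorithm 1 with $H=8\tau/\varepsilon$ and any $\mu$. Then*

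$$O\big(N\tau\varepsilon^{-2}\log(1/\delta)\big)$$

*samples suffice to ensure that, with probability at least $1-\delta$, $\rho^{\hat\pi}(s)\ge\rho^*-\varepsilon$ for all $s$.*

*If $S\ge32$, $A\ge2$, $\tau\ge2+\log_AS$, $\varepsilon\le1/192$ and $\delta\le1/16$, this order is necessary. In that range, oblivious algorithms need $\Omega(N\tau\varepsilon^{-2}\log(N/\delta))$ samples.*

Without mixing, the natural parameter is the span of the optimal bias [28]. We can then still estimate the optimal gain.

**Proposition 5.1.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Suppose that*

$$\rho^*+h^*(s)=\max_a\{r(s,a)+P_{s,a}h^*\}\quad\text{for all }s,$$

*as holds in weakly communicating MDPs, and that $\mathrm{sp}(h^*)\le b$ for a known $b\ge1$. Then $O(Nb\,\varepsilon^{-2}\log(1/\delta))$ samples suffice to estimate $\rho^*$ within $\varepsilon$ with probability at least $1-\delta$.*

### 5.2 Constrained MDPs

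Let $r_0,\dots,r_m\in[0,1]^{\mathcal Z}$ be reward functions, with discounted values $J_0,\dots,J_m$ from $\mu$. The goal is to maximize $J_0(\pi)$ subject to $J_i(\pi)\ge b_i$ for $i=1,\dots,m$. Assume the problem is feasible, and call its optimum $J_0^*$. Only step 1 of the algorithm changes: it now solves a constrained planning problem, which is a linear program over (1).

**Theorem 4 (Constraints).** *Let $0<\varepsilon\le H$, $0<\delta\le1/2$ and $x=\log((m+2)/\delta)$. Each of the following can be achieved with probability at least $1-\delta$.*

1. *With $O(NH^3\varepsilon^{-2}x)$ samples, one can find $\hat\pi$ with $J_0(\hat\pi)\ge J_0^*-\varepsilon$ and $J_i(\hat\pi)\ge b_i-\varepsilon$ for all $i\ge1$.*
2. *Suppose some policy satisfies all constraints with a known slack $\zeta\in(0,H]$. With $O(NH^5\varepsilon^{-2}\zeta^{-2}x)$ samples, one can find an exactly feasible $\hat\pi$ with $J_0(\hat\pi)\ge J_0^*-\varepsilon$.*

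For one constraint, these are the rates of Vaswani, Yang and Szepesvári [20] with every logarithm removed except $\log(1/\delta)$.

## 6 Discussion

For a given start distribution, maximization bias in a tabular MDP has no logarithmic cost in the size of the problem. Greedy planning is enough to avoid that cost, provided the data are renewed as the plans use them.

The result has limits. The discounted guarantee concerns the distribution $\mu$ supplied to the algorithm, and the returned policy is randomized. The lower bound does not cover horizons shorter than $2+\log_AS$, where a better dependence on $\delta$ may be possible. Finally, Lemma 2.2 relies on sampling according to occupancy in the *estimated* model. An online learner visits pairs according to the true dynamics, so our argument does not apply directly to that setting.

## A Proofs from Section 2

### A.1 Proof of Proposition 2.1

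We have $j(z)\le2^{j(z)}-1\le c(z)$, so $\sum_zj(z)\le N$. Every iteration except possibly the last raises a level, which gives at most $N+1$ iterations. Pair $z$ uses at most $n(2^{j(z)+1}-1)\le n(2c(z)+1)$ samples. Summing over $z$ gives $3Nn$. ∎

### A.2 Proof of Lemma 2.2

Suppose iteration $t$ uses levels $j_t$ and adds $\eta_td_t$ to the meters. Then $\sum_t\eta_t=N$. Multiply equation (1) for $d_t$ by $\eta_t$ and sum over $t$:

$$\sum_ac(s,a)=N(1-\gamma)\mu(s)+\gamma\sum_{z,j}\Big(\sum_{t:\,j_t(z)=j}\eta_td_t(z)\Big)\widehat P_{z,j}(s).$$

The inner sum is the amount by which $c(z)$ increased within $[2^j-1,\,2^{j+1}-1]$, which is $w_j(c(z))$. Dividing by $N$ gives (1) for $\bar d$ and $\bar P$. ∎

## B Proofs from Section 3

### B.1 Technical lemmas

**Lemma B.1 (A fixed function).** *For fixed $f\in[0,H]^{\mathcal S}$, $\lambda\in(0,1/H]$ and $u>0$,*

$$\Pr\Big(\gamma(P_zf-\underline P_zf)\ge\lambda\gamma^2\mathrm{Var}_z(f)+\frac u{\lambda n}\Big)\le2e^{-u}.$$

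*Proof.* We may assume $u>\log2$. For $s'\sim P_z$, the variable $Y=\gamma(P_zf-f(s'))$ is centered and satisfies $\lambda Y\le1$. Since $e^t\le1+t+t^2$ for $t\le1$,

$$\mathbb Ee^{\lambda Y}\le\exp\big(\lambda^2\gamma^2\mathrm{Var}_z(f)\big).$$

By Chernoff's bound, the mean of $Y$ over batch $j$ exceeds the threshold with probability at most $e^{-2^ju}$. These probabilities sum to at most $e^{-u}/(1-e^{-u})\le2e^{-u}$. This proves the claim for the event with strict inequality. Applying that version with $u'<u$ and letting $u'\uparrow u$ completes the proof. ∎

**Lemma B.2 (Total variance).** *Let $d$ be the occupancy measure of $\pi$ under some kernel $\bar P$. Define*

$$L(f)=\sum_zd(z)(\bar P_z-P_z)f,\qquad v(f)=\sum_zd(z)\mathrm{Var}_z(f),\qquad D(f)=\sum_sd(s)\big(f(s)-\gamma P^\pi f(s)\big)_+.$$

*Then every $f$ satisfies*

$$\sum_sd(s)\big(f(s)-\gamma P^\pi f(s)\big)=\frac{\mu f}{H}+\gamma L(f), \tag{3}$$

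*and every $f\in[0,b]^{\mathcal S}$ satisfies*

$$\gamma^2v(f)\le2bD(f)-\gamma L(f^2). \tag{4}$$

*Proof.* For (3), multiply equation (1) for $\bar P$ by $f(s)$, sum over $s$, and subtract $\gamma\sum_zd(z)P_zf$ from both sides.

For (4), use $\gamma^2\le\gamma$ and Jensen's inequality over the actions, and then apply (3) to $f^2$:

$$
\begin{aligned}
\gamma^2v(f)&\le\sum_sd(s)\Big[\gamma P^\pi(f^2)(s)-(\gamma P^\pi f(s))^2\Big]\\
&\le\sum_sd(s)\Big[f(s)^2-(\gamma P^\pi f(s))^2\Big]-\gamma L(f^2).
\end{aligned}
$$

Finally, $p^2-q^2\le2b(p-q)_+$ for $p,q\in[0,b]$. ∎

### B.2 Proof of Lemma 3.1

Condition on the batches of all pairs other than $z$. For $\theta\in[0,H]$, let $(Q^\theta,W^\theta)$ solve (2) with the equation for $z$ replaced by $Q^\theta(z)=\theta$. The modified operator is again a monotone contraction on $[0,H]^{\mathcal Z}$, and it does not involve the batches of $z$.

Let $\theta'=\theta+\eta$ with $\eta\ge0$. The operator for $\theta'$ maps $Q^\theta$ to a vector at least $Q^\theta$, and maps $Q^\theta+\eta$ to a vector at most $Q^\theta+\eta$. Its fixed point therefore lies between these two, and

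$$W^\theta\le W^{\theta'}\le W^\theta+\eta.$$

It follows that $W^\theta$ is continuous in $\theta$, and that

$$F(\theta)=\theta-r(z)-\gamma\underline P_zW^\theta$$

is nondecreasing. Put $\hat\theta=Q(z)$. Uniqueness of the fixed point gives $W^{\hat\theta}=W$. Hence

$$F(\hat\theta)=0,\qquad Z(z)=r(z)+\gamma P_zW^{\hat\theta}-\hat\theta.$$

The event in the lemma is thus $\{\hat\theta\in\Theta\}$, where

$$\Theta=\Big\{\theta\in[0,H]:\ r(z)+\gamma P_zW^\theta-\theta\ge\lambda\gamma^2\mathrm{Var}_z(W^\theta)+\frac u{\lambda n}\Big\}.$$

This set is compact and does not depend on the batches of $z$. If it is empty, there is nothing to prove. Otherwise let $\theta^\circ=\max\Theta$ and $f=W^{\theta^\circ}$.

If $\hat\theta\in\Theta$, then $\hat\theta\le\theta^\circ$, and so $F(\theta^\circ)\ge0$. Consequently,

$$\gamma(P_zf-\underline P_zf)\ge r(z)+\gamma P_zf-\theta^\circ\ge\lambda\gamma^2\mathrm{Var}_z(f)+\frac u{\lambda n}.$$

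Under our conditioning $f$ is fixed, so Lemma B.1 bounds the probability of this event by $2e^{-u}$. ∎

### B.3 Proof of Proposition 3.2

It suffices to bound $\mu\phi$, where $\phi=V^\pi-W\in[0,H]^{\mathcal S}$. Let $d$ be the true occupancy measure of $\pi$. Put $b=\mathrm{sp}(V^\pi)$ and $\bar Z=\sum_zd(z)Z(z)$. We apply Lemma B.2 with $\bar P=P$, so that $L=0$.

Subtracting (2) from the Bellman equation gives

$$\phi(s)-\gamma P^\pi\phi(s)=\sum_a\pi(a|s)Z(s,a)\ge0.$$

By (3) and (4), $\mu\phi=H\bar Z$ and $\gamma^2v(\phi)\le2H\bar Z$. The function $h=V^\pi-\min V^\pi$ lies in $[0,b]^{\mathcal S}$ and satisfies $h-\gamma P^\pi h\le1$, so $\gamma^2v(h)\le2b$. Since $W$ differs from $h-\phi$ by a constant,

$$\gamma^2v(W)\le4b+4H\bar Z. \tag{5}$$

Set $\lambda=\min\{1/(8H),\sqrt{x/(bn)}\}$, with $\lambda=1/(8H)$ if $b=0$. Define

$$X(z)=\lambda n\big(Z(z)-\lambda\gamma^2\mathrm{Var}_z(W)\big)_+.$$

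Lemma 3.1 gives $\Pr(X(z)\ge u)\le2e^{-u}$, and hence $\mathbb Ee^{X(z)/2}\le3$. The weights $d(z)$ are nonrandom, so Jensen's inequality gives $\mathbb Ee^{\bar X/2}\le3$ for $\bar X=\sum_zd(z)X(z)$. With probability at least $1-e^{-x}$, therefore, $\bar X\le2(x+\log3)\le5x$.

On this event, (5) yields

$$\bar Z\le4\lambda b+4\lambda H\bar Z+\frac{5x}{\lambda n}.$$

As $4\lambda H\le1/2$, we conclude that

$$\bar Z\le8\lambda b+\frac{10x}{\lambda n}\le18\sqrt{\frac{bx}n}+\frac{80Hx}n.$$

Multiplying by $H$ proves the claim. ∎

### B.4 Proof of Lemma 3.3

Call $c$ *complete* if $c(z)=2^{k(z)}-1$ for integers $k(z)\ge0$ with $\sum_zk(z)\le2N$. We do not require the entries of such a vector to sum to $N$. There are $\binom{3N}{N}\le8^N$ complete vectors.

**One complete vector and one function.** The quantity $Nn\,L_c(f)$ is a sum of independent centered variables $f(s')-P_zf$, with $nc(z)$ of them for each pair $z$. Each is bounded in absolute value by $\mathrm{sp}(f)$, and their total variance is $Nn\,v_c(f)$.

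Bernstein's inequality [10] states that such a sum, with bound $b$ and total variance $\sigma^2$, exceeds $\sqrt{2\sigma^2u}+bu/3$ in absolute value with probability at most $2e^{-u}$. Take $u=Nny=4N+x$. Except with probability $2e^{-4N-x}$,

$$|L_c(f)|\le\|f\|_c:=\sqrt{2y\,v_c(f)}+\frac y3\,\mathrm{sp}(f). \tag{6}$$

**All complete vectors and all functions.** The map $\|\cdot\|_c$ is a nonrandom norm on $\mathbb R^{\mathcal S}$ modulo constants, and $L_c$ is a linear functional on that space. By the volume bound [13], the unit ball contains a $1/2$-net in this norm with at most $5^{S-1}$ points.

Since $2\cdot5^{S-1}8^N\le e^{4N}$, with probability at least $1-e^{-x}$ inequality (6) holds at every net point for every complete $c$. The operator norm $M$ of each $L_c$ then satisfies $M\le1+M/2$. Hence $|L_c(f)|\le2\|f\|_c$ for all $f$.

**All meters.** Work on this event, and let $\sum_zc(z)=N$. Each $c(z)$ lies in an interval $[2^{j(z)}-1,\,2^{j(z)+1}-1)$. Round it at random to one of the endpoints, preserving its mean. The resulting vector $c'$ is complete, because $\sum_z(j(z)+1)\le2N$.

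Every $w_j$ is affine on the closure of each such interval. Taking expectations over the rounding only, we get $L_c(f)=\mathbb EL_{c'}(f)$ and $v_c(f)=\mathbb Ev_{c'}(f)$. Jensen's inequality now gives

$$|L_c(f)|\le2\sqrt{2y\,v_c(f)}+\tfrac23y\,\mathrm{sp}(f),$$

which implies the lemma. ∎

### B.5 Proof of Proposition 3.4

By Lemma 2.2, we may apply Lemma B.2 to $\bar d$, $\hat\pi$ and $\bar P$. Its quantities $L$ and $v$ then equal $L_c$ and $v_c$ at the final meters.

**A bound for one function.** Let $f\in[0,b]^{\mathcal S}$ and $\sigma=\gamma\sqrt{v(f)}$. Squaring is $2b$-Lipschitz on $[0,b]$, so $v(f^2)\le4b^2v(f)$. Combining (4) with Lemma 3.3 for $f^2$ gives

$$\sigma^2\le2bD(f)+6b\sigma\sqrt y+b^2y.$$

Hence $\sigma\le\sqrt{2bD(f)}+7b\sqrt y$. Applying Lemma 3.3 to $f$ itself, we obtain

$$\gamma|L(f)|\le3\sqrt{2bD(f)\,y}+22by. \tag{7}$$

**Claim 3.** Let $f$ be the true value function of $\hat\pi$ under $r'$. We may take $b=H$, and $D(f)\le1$. By (3),

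$$H\sum_z\bar d(z)r'(z)-\mu f=\gamma HL(f).$$

The claim follows from (7).

**Claims 1 and 2.** Define the average action gap

$$g=\sum_{s,a}\bar d(s,a)\big[V^*(s)-r(s,a)-\gamma P_{s,a}V^*\big],$$

in which every bracket is nonnegative. Let $h=V^*-\min V^*\in[0,B]^{\mathcal S}$ and $\phi=V^*-V^{\hat\pi}\in[0,H]^{\mathcal S}$. The Bellman equations give $D(h)\le1+g$ and $D(\phi)=g$. Using (7) and the inequality $3\sqrt{2bgy}\le g/2+9by$, we find

$$\gamma|L(h)|\le3\sqrt{2By}+\frac g2+31By,\qquad\gamma|L(\phi)|\le\frac g2+31Hy. \tag{8}$$

Identity (3), applied to $V^*$ and to $\phi$, gives

$$g=\frac{J^*-\widehat J}{H}+\gamma L(h),\qquad\frac{J^*-J(\hat\pi)}H=g-\gamma L(\phi). \tag{9}$$

The first relations in (8) and (9) imply

$$\frac g2+\frac{\widehat J-J^*}H\le3\sqrt{2By}+31By.$$

Since $g\ge0$ and $B\le H$, this proves claim 1. It also shows that

$$g\le\frac{2(J^*-\widehat J)_+}H+6\sqrt{2By}+62By.$$

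The second relations in (8) and (9) give $J^*-J(\hat\pi)\le H(3g/2+31Hy)$. Substituting the bound on $g$ proves claim 2. ∎

### B.6 Proof of Theorem 1

Apply Proposition 3.2 to a true optimal policy. The optimal value of every model is at least the value of this policy in that model, and $\widehat J$ is an average of such optimal values. Thus, with probability at least $1-e^{-x}$,

$$J^*-\widehat J\le18H\sqrt{Bx/n}+80H^2x/n.$$

Intersect this event with that of Lemma 3.3, and apply Proposition 3.4 with $y\le5x/n$. The first statement follows because $3\cdot18+13\sqrt5\le84$ and $3\cdot80+5\cdot124=860$.

For the second statement, take $x=\log(2/\delta)\ge1$. Since $B\le H$ and $\varepsilon\le H$, the error is at most $0.84\varepsilon+0.086\varepsilon^2/H\le\varepsilon$. Proposition 2.1 bounds the number of samples. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 2

**The instances.** Let $M=\lfloor S/4\rfloor$ and $k=\lceil\log_AM\rceil\le H$. Build a tree with $M$ leaves at depth $k$ and $\lceil M/A^i\rceil$ nodes at height $i$, each with between one and $A$ children. It has at most $M+k\le2M$ inner nodes.

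The root is the start state. Actions at an inner node give no reward and move deterministically to its children, with duplicate actions if necessary. The states outside the tree, of which there is at least one, are absorbing and give no reward.

Call the pairs at the leaves *arms*. There are $K=MA\ge\max\{16,N/8\}$ of them. An arm gives reward one and then either stays at its leaf or moves to a fixed absorbing state. In the null instance, every arm stays with probability $\gamma$. In instance $z$, arm $z$ alone stays with probability $\gamma+\Delta$, where

$$\Delta=96\varepsilon/H^2\le1/(2H).$$

Both staying probabilities lie in $[1/2,\,1-1/(2H)]$. The divergence between one draw from the ordinary arm and one from the improved arm is therefore at most $\kappa=4H\Delta^2=O(\varepsilon^2/H^3)$, in either direction.

**A good policy identifies the arm.** Let $U(t)=1/(1-\gamma^2-\gamma t)$. The optimal value of instance $z$ exceeds the null value by

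$$G=\gamma^k\big(U(\Delta)-U(0)\big)\ge\gamma^k\Delta U'(0)\ge\frac14\cdot\Delta\cdot\frac{H^2}8=3\varepsilon.$$

Suppose a policy reaches the leaf of $z$ with probability $p_z$ and plays $z$ there with probability $q_z$. These numbers do not depend on the instance, and $\sum_zp_zq_z=1$. By convexity of $U$, the policy's value in instance $z$ exceeds the null value by at most $p_zq_zG$. If it is $\varepsilon$-optimal, then $p_zq_z\ge2/3$.

Let $E_z$ be the event that the output satisfies $p_zq_z\ge2/3$. These events are disjoint, and $\Pr_z(E_z)\ge1-\delta$.

**Adaptive algorithms.** Under the null, at least $K/2$ arms are sampled at most $2T/K$ times in expectation. At most one arm has $\Pr_0(E_z)>1/2$. We can therefore choose a lightly sampled arm $z$ for which the event $E=E_z^c$ satisfies $\Pr_0(E)\ge1/2$ and $\Pr_z(E)\le\delta$.

For value estimation, take any lightly sampled arm, and let $E$ be the event that the estimate exceeds the null value by at most $\varepsilon$. The same two inequalities hold, since $G\ge3\varepsilon$.

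The divergence between the two transcript laws equals the expected number of draws from $z$ times the divergence per draw [9, Lemma 15.1]. By data processing,

$$\frac{2T\kappa}K\ge\frac12\log\frac1\delta-\log2\ge\frac14\log\frac1\delta.$$

This proves claim 1.

**Oblivious algorithms.** Now a fixed set of $K'\ge K/2$ arms receive at most $2T/K$ draws each. For each of them, the divergence of the transcript law in instance $z$ from that in the null is at most $2T\kappa/K$. This also bounds the mutual information between the transcript and a uniformly chosen instance from the set.

The events $E_z$ identify that instance with probability at least $1-\delta$. Fano's inequality [15] gives

$$\frac{2T\kappa}K\ge(1-\delta)\log K'-\log2.$$

Since $K'\ge\max\{8,N/16\}$, the right side is $\Omega(\log N)$. Together with claim 1, this proves claim 2. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 3

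**Spans.** Under a deterministic policy, the $t$-step distributions from any two states are within $2^{-\lfloor t/\tau\rfloor}$ in total variation. Summing over $t$ gives $\mathrm{sp}(V^\pi)\le2\tau$.

The same bound holds for randomized policies, because their value functions are convex combinations of those of deterministic policies [4]. To verify this, fix a state $s$. All policies that agree with $\pi$ away from $s$ have value functions of the form $\alpha+\beta V(s)$, for common vectors $\alpha\in\mathbb R^{\mathcal S}$ and $\beta\in[0,1]^{\mathcal S}$. Moreover,

$$V^\pi(s)=\frac{\sum_a\pi(a|s)\,\big(r(s,a)+\gamma P_{s,a}\alpha\big)}{\sum_a\pi(a|s)\,\big(1-\gamma P_{s,a}\beta\big)}.$$

This is a convex combination of the values obtained by fixing one action at $s$. Repeating the argument at every state proves the assertion.

**Upper bound.** Let $\Pi$ be the Cesàro limit of the powers of $P^\pi$. Multiplying the Bellman equation by $\Pi$ gives $\rho^\pi=\Pi V^\pi/H$. Hence $|\rho^\pi(s)-J(\pi)/H|\le2\tau/H$ for all $\pi$ and $s$.

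With $H=8\tau/\varepsilon$ and $x=\log(2/\delta)$, Theorem 1 gives, with probability at least $1-\delta$,

$$\rho^*-\rho^{\hat\pi}(s)\le\frac\varepsilon2+84\sqrt{\frac{2\tau x}n}+\frac{6880\,\tau x}{\varepsilon n}\quad\text{for all }s.$$

This is at most $\varepsilon$ once $n$ is a large enough constant multiple of $\tau x/\varepsilon^2$.

**Lower bounds.** Take the instances of Theorem 2 with $H=\tau$, and replace $P_z$ by $P'_z=\gamma P_z+(1-\gamma)\mu$. A draw from $P'_z$ can be simulated with one draw from $P_z$. The mixing time is at most $\tau$, because $\gamma^\tau\le1/2$.

By (1), the stationary distribution of a policy under $P'$ is its occupancy measure under $P$. Its gain is therefore $J(\pi)/\tau$. Both lower bounds follow from Theorem 2 with accuracy $\tau\varepsilon$. ∎

### D.2 Proof of Proposition 5.1

We use a standard comparison between the two criteria (see [23]). Normalize $h^*$ so that $0\le h^*\le b$. The discounted optimality operator maps $H\rho^*+h^*$ to a function no larger, and maps $H\rho^*+h^*-b$ to a function no smaller. Thus $V^*$ lies between these two functions, which gives $|J^*-H\rho^*|\le b$ and $B\le2b$.

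Take $H=2b/\varepsilon$ and $x=\log(2/\delta)$. By Theorem 1, with probability at least $1-\delta$,

$$\Big|\frac{\widehat J}H-\rho^*\Big|\le\frac\varepsilon2+84\sqrt{\frac{2bx}n}+\frac{1720\,bx}{\varepsilon n}.$$

This is at most $\varepsilon$ for some $n=O(bx/\varepsilon^2)$. ∎

### D.3 Proof of Theorem 4

**Claim 1.** In step 1, maximize the model value of $r_0$ subject to the model value of each $r_i$, $i\ge1$, being at least $b_i-\varepsilon/2$. If this program is infeasible, use any policy.

Let $\pi^*$ be optimal for the true constrained problem. Apply Proposition 3.2 to $\pi^*$ with each of the $m+1$ reward functions, and apply Lemma 3.3 once. All these events hold with probability at least $1-(m+2)e^{-x}=1-\delta$. Choose $n=O(H^3x/\varepsilon^2)$ large enough that the errors in Proposition 3.2 and in claim 3 of Proposition 3.4 are at most $\varepsilon/2$.

Then $\pi^*$ is feasible in every planning problem, with objective value at least $J_0^*-\varepsilon/2$. Every occupancy measure $d$ computed by the algorithm therefore satisfies

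$$H\sum_zd(z)r_0(z)\ge J_0^*-\frac\varepsilon2,\qquad H\sum_zd(z)r_i(z)\ge b_i-\frac\varepsilon2\quad(i\ge1).$$

So does their average $\bar d$. Claim 3 of Proposition 3.4 transfers these inequalities to $\hat\pi$, with a further loss of at most $\varepsilon/2$.

**Claim 2.** Let $\eta=\varepsilon\zeta/(2H)$, so that $\eta\le\min\{\varepsilon,\zeta\}/2$. Mix the true occupancy measure of $\pi^*$ with that of the strictly feasible policy, giving the latter weight $\eta/\zeta$. The resulting policy satisfies $J_i\ge b_i+\eta$ for all $i\ge1$, and $J_0\ge J_0^*-\varepsilon/2$.

Now apply claim 1 with thresholds $b_i+\eta$ and accuracy $\eta$. The output satisfies the original constraints, and its objective value is at least $J_0^*-\varepsilon/2-\eta\ge J_0^*-\varepsilon$. The number of samples is $O(NH^3\eta^{-2}x)=O(NH^5\varepsilon^{-2}\zeta^{-2}x)$. ∎
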